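# Pointwise Imitation via Mirror Descent: Optimal Rates for Every f-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning minimizes an $f$-divergence between the densities of an agent and an expert. Existing guarantees treat one divergence at a time or use Lipschitz constants that grow with the state space, and the usual mirror descent analyses stop at $\mathcal O(1/T)$. This paper gives one mirror descent method that does not depend on $f$. After $T$ rounds of Bellman backups, its policy matches the expert's density **at every state** within a factor $1\pm\tilde{\mathcal O}(1/((1-\gamma)T))$. The numbers of states and actions and the smallest expert density enter only logarithmically. Hence both KL divergences and the Jensen–Shannon, squared Hellinger and $\chi^2$ divergences decay as $\tilde{\mathcal O}(1/T^2)$. For every $f$, a lower bound for local methods matches the number of rounds up to logarithms. The guarantee tolerates adversarial relative errors in the learning signals and an inaccurate estimate of the expert. The same analysis solves packing linear programs in $\tilde{\mathcal O}(1/\varepsilon)$ width-independent rounds.

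## 1 Introduction

Han et al. [1] treat inverse reinforcement learning (IRL) as mirror descent (MD). They move the reward gradually, so that unreliable estimates of the expert do not destabilize training. Their $\mathcal O(1/T)$ analysis concerns a statewise Bregman divergence between policies, under a regularizer with a Lipschitz gradient. Their algorithm also matches *state densities* through a second reward term, which that analysis does not cover. Their discussion singles out this term, the boundary assumptions, and the treatment of $f$-divergences as unresolved.

These issues lead to one question: how many rounds of reward and policy updates are needed to match an expert's state density? Two obstacles arise. ① Divergences such as forward KL and $\chi^2$ can be dominated by very rare states, where their gradients are unbounded. ② Euclidean acceleration pays polynomially for the dimension, while the standard acceleration proof fails in the entropy geometry that avoids this cost.

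We address both by controlling the density ratio at every state. For a convex $f$ with $f(1)=0$, let

$$\omega_f(\varepsilon)=f(1+\varepsilon)+f(1-\varepsilon).$$

We show that the best divergence a local method can guarantee after $T$ rounds is

$$\omega_f\!\left(\tilde\Theta\!\left(\frac1{(1-\gamma)T}\right)\right),$$

and that a single policy attains it for all $f$ simultaneously.

**Table 1.** Rates with at most logarithmic dependence on problem size, when each method is applied to the flow equations of Section 4. Horizon factors and logarithms are omitted.

| Method | Total variation | KL | $\chi^2$ | Largest relative error |
|---|---|---|---|---|
| EM, entropic MD [5, 6] | $T^{-1/2}$ | $T^{-1}$ | – | – |
| Area convexity [9, 10] | $T^{-1}$ | – | – | – |
| Mixed packing and covering [15] | $T^{-1/3}$ | $T^{-2/3}$ | $T^{-2/3}$ | $T^{-1/3}$ |
| **This paper** | $T^{-1}$ | $T^{-2}$ | $T^{-2}$ | $T^{-1}$ |
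| Lower bound for local methods | $T^{-1}$ | $T^{-2}$ | $T^{-2}$ | $T^{-1}$ |

**Our contributions.**

- We derive an MD rule whose regularizer is learned together with the reward (Section 4).
- We prove the pointwise guarantee, its robustness, and the matching lower bound (Section 5).
- We implement each round with a constant number of one-step operations on the MDP (Section 6).

## 2 Related Works

**Mirror descent.** EM and entropic MD minimize the two KL objectives at the rate $\mathcal O(1/T)$ without a Lipschitz gradient [5, 6]. Relative smoothness alone does not permit acceleration [7], and existing accelerated Bregman bounds need a triangle-scaling property or contain gains that are known only after the run [8]. Weighting one player's regularizer by the other player's variable is due to Sherman [9]. It gives $\tilde{\mathcal O}(1/T)$ rates for $\ell_1$ residuals [10]. The closest construction to ours is that of Boob et al. [11], who use a weighted entropy to solve mixed packing and covering problems in $\tilde{\mathcal O}(w/\varepsilon)$ rounds. Their width $w$ can be polynomial in the dimension. We remove it for equality and packing constraints.

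**Imitation learning.** The divergence view of adversarial imitation is developed in [2, 3], and state-density matching with general $f$ in [4]. Linear programs over occupancy measures appear in [22]. General solvers for convex MDPs [17, 18, 19] assume bounded or Lipschitz gradients, or smooth the objective first. Recent fast rates [20, 21] concern the sample complexity of regularized objectives. Our subject is the number of optimization rounds for the unregularized divergence.

**Learning theory.** Slow multiplicative growth underlies width-independent linear programming [12, 13, 14]. The best round bounds known to us are $\tilde{\mathcal O}(\varepsilon^{-2})$ for packing and $\tilde{\mathcal O}(\varepsilon^{-3})$ for mixed problems [15]. A $1/\varepsilon$ dependence is known for sequential coordinate methods [16]. Our reward updates are optimistic versions of Prod [23], with coordinatewise variation bounds in the spirit of [24]. We also borrow the cancellation of variation terms between players from [25], and floors on weights from [26]. The locality model follows distributed linear programming [27].

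## 3 Background

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, kernel $P$, initial distribution $\mu$ and discount $\gamma\in(0,1)$. Write $P^\pi$ for the state transition matrix of a policy $\pi$. Its state density is the row vector satisfying

$$\rho_\pi=(1-\gamma)\mu+\gamma\rho_\pi P^\pi .$$

The expert $\pi_E$ is an arbitrary policy with density $\rho_E$. For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, and $\rho$ supported within the support of $\rho_E$, define

$$D_f(\rho\Vert\rho_E)=\sum_{s:\rho_E(s)>0}\rho_E(s)\,f\bigl(\rho(s)/\rho_E(s)\bigr),$$

where $f(0)$ is the limit at zero. We assume no smoothness or growth condition. The opposite argument order corresponds to the generator $tf(1/t)$.

The learner does not see the expert's actions. It knows $\mu$ and has an estimate $q$ with

$$q\le\rho_E\le Kq \tag{1}$$

for a known $K\ge1$. The case $K=1$ corresponds to an ideal state discriminator. Let $\mathcal S_+=\{s:q(s)>0\}$, let $q_{\min}$ be the smallest positive entry of $q$, and define the effective horizon

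$$H=\left\lceil\frac{\ln(4K/q_{\min})}{1-\gamma}\right\rceil .$$

The learner accesses $P$ through *forward steps* $z\mapsto\sum_{s,a}z(s,a)P(\cdot\mid s,a)$ and *backups* $v\mapsto\sum_{s'}P(s'\mid\cdot,\cdot)v(s')$. Both may be unreliable.

**Definition 1 (Inexact products).** For a nonnegative matrix $M$, a $\zeta$-accurate product $[Mv]$ is any vector with $|[Mv]-Mv|\le\zeta M|v|$. The errors may be chosen adaptively by an adversary.

Throughout, operations and inequalities on vectors are entrywise, and $\Vert\cdot\Vert$ is the $\ell_1$ norm.

## 4 State Matching as a Proximal Method

**Associated linear system.** Call $(s,a)$ *admissible* if $s\in\mathcal S_+$ and $P(\mathcal S_+\mid s,a)=1$. Introduce nonnegative variables $z(s,a)$ for admissible pairs and $w(s),y(s),y'(s)$ for $s\in\mathcal S_+$. For each $s\in\mathcal S_+$, impose

$$
\begin{gathered}
\frac{\sum_a z(s,a)}{Kq(s)}+\frac{K-1}{K}y(s)=1,\qquad y(s)+y'(s)=1,\qquad w(s)=1,\\
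\frac{(1-\gamma)\mu(s)w(s)+\gamma\sum_{\tilde s,a}P(s\mid\tilde s,a)z(\tilde s,a)}{Kq(s)}+\frac{K-1}{K}y(s)=1 .
\end{gathered}\tag{2}
$$

For $K=1$, these equations say that the outflow and inflow of each state both equal the expert's density. System (2) has the form $Mx=\mathbf 1$, where $M\ge0$ has no zero column. It has at most $m=4|\mathcal S|$ rows and $n=|\mathcal S|(|\mathcal A|+3)$ columns.

**Lemma 1 (From flows to policies).** *System (2) has a nonnegative solution. Suppose that $x\ge0$ satisfies $\Vert Mx-\mathbf 1\Vert_\infty\le\delta$ and that $\varepsilon:=26KH\delta\le1$. Then the policy $\pi(a\mid s)\propto z(s,a)$, extended arbitrarily outside $\mathcal S_+$, satisfies*

$$(1-\varepsilon)q\le\rho_\pi\le(1+\varepsilon)Kq .$$

**MD update rules.** The following rules apply to any $M\ge0$ with at most $m$ rows, at most $n$ columns, and no zero column. For a budget of $T$ rounds, set

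$$L=\ln(24mnT),\quad \beta=\frac1{20},\quad \kappa=\frac1{250L},\quad \lambda=\frac1{250L^2},\quad \eta=\kappa\lambda. \tag{3}$$

First multiply column $i$ by $6m/[M^{\mathsf T}\mathbf 1]_i$. This change of units is undone at the end. Initialize

$$\ell_0=-L\mathbf 1,\quad x_0=e^{\ell_0},\quad r_0=R_0=C_0=\mathbf 1,\quad W_0=[M^{\mathsf T}r_0],\quad d_0=[Mx_0]-\mathbf 1 .$$

In round $t$, each row predicts a reward $r_t$ and a cost $c_t$, and both are backed up:

$$r_t=\frac{R_{t-1}}{1+\eta d_{t-1}},\qquad c_t=\frac{C_{t-1}}{1-\beta d_{t-1}},\qquad W_t=[M^{\mathsf T}r_t],\qquad G_t=[M^{\mathsf T}c_t]. \tag{4}$$

The agent takes a mirror step:

$$\ell_t=\max\left\{-L,\ \frac{W_{t-1}\ell_{t-1}+\kappa(W_t-G_t)}{W_t}\right\},\qquad x_t=e^{\ell_t}. \tag{5}$$

Two signals are measured:

$$d_t=[Mx_t]-\mathbf 1,\qquad \xi_t=\bigl[M\bigl(-\ell_{t-1}(x_t-x_{t-1})\bigr)\bigr]. \tag{6}$$

Finally, the rows update their weights:

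$$R_t=R_{t-1}-\eta r_td_t+\lambda r_{t-1}\xi_t,\qquad C_t=\max\{1,\ C_{t-1}+\beta c_td_t\}. \tag{7}$$

Apart from its floor, Eq. (5) is the MD rule

$$\nabla\Omega_t(x_t)=\nabla\Omega_{t-1}(x_{t-1})+\kappa(W_t-G_t),\qquad \Omega_t(x)=\sum_iW_{t,i}(x_i\ln x_i-x_i).$$

The updates in Eq. (7) are linear in their signals, as proximal steps with a $\chi^2$-type proximity term are. Three features drive the analysis.

① The backed-up reward is also the weight of the regularizer. Therefore no flow can grow quickly, however large its reward.

② The cost reacts much faster than the reward and is kept out of the regularizer. Together with ①, this keeps every entry of $Mx_t$ below a constant.

③ The signal $\xi_t$ pays for changing the regularizer. It also credits each row with the KL movement of its own flow, which absorbs that row's prediction errors.

## 5 Convergence Analyses

We first bound the residual of the update rules. All proofs are in Appendix A.

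**Theorem 1 (Nonnegative systems).** *Suppose that $Mx^\ast=\mathbf 1$ for some $x^\ast\ge0$, that $T\ge1/\eta$, and that all products are $\zeta$-accurate with $\zeta\le1/T$. Then $\bar x=\frac1T\sum_{t=1}^Tx_t$ satisfies*

$$\Vert M\bar x-\mathbf 1\Vert_\infty\le\frac{3L}{\eta T}=\frac{187500\,L^4}{T}.$$

This bound does not involve the entries of $M$. Applying it to system (2) gives the main result.

**Theorem 2 (Pointwise imitation).** *Assume Eq. (1), and let all forward steps and backups be $(1/T)$-accurate. Suppose that*

$$\varepsilon_T:=\frac{5\cdot10^6\,KHL^4}{T}<1 .$$

*Then the stationary policy $\hat\pi$ obtained from $\bar x$ as in Lemma 1 has the following properties.*

*(a) At every state, $(1-\varepsilon_T)q\le\rho_{\hat\pi}\le(1+\varepsilon_T)Kq$.*

*(b) If $K=1$, then simultaneously for every convex $f$ with $f(1)=0$,*

$$D_f(\rho_{\hat\pi}\Vert\rho_E)\le\tfrac12\,\omega_f(\varepsilon_T).$$

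If $f$ is twice differentiable at $1$, then $\omega_f(\varepsilon)=f''(1)\varepsilon^2+o(\varepsilon^2)$. The rate is then $\tilde{\mathcal O}((1-\gamma)^{-2}T^{-2})$, however singular $f$ is at zero or infinity. For every other $f$, it is at worst $\tilde{\mathcal O}((1-\gamma)^{-1}T^{-1})$.

Part (a) shows that estimation error does not compound with the horizon. The learner's density approaches the same band that is known to contain the expert's. In particular, every nonnegative state cost, however rarely incurred, has expectation at most $(1+\varepsilon_T)K$ times its expectation under the expert.

Next, we show that these rates are optimal among methods built from one-step operations. Join two states by an undirected edge if some action can lead from one to the other.

**Definition 2 (Local methods).** A method is *$T$-local* if its output $\pi(\cdot\mid s)$ depends only on $\gamma,|\mathcal S|,|\mathcal A|,T,f$, shared randomness, and the labels and values of $P,\mu,\rho_E$ at states within distance $T$ of $s$.

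Any method using $T$ forward steps and backups, with arbitrary statewise computation between them, is $\mathcal O(T)$-local. This includes Eqs. (4)–(7).

**Theorem 3 (Lower bound).** *Let $\gamma\ge1/2$ and $T\ge1/(1-\gamma)$. For every $T$-local method, there is an instance with $4T+2$ states, two actions, deterministic transitions and $\min_s\rho_E(s)\ge1/(6T)$ on which, with probability at least $1/2$, its output satisfies*

$$D_f(\rho_\pi\Vert\rho_E)\ge\omega_f\!\left(\frac1{48(1-\gamma)T}\right)\quad\text{for every convex } f \text{ with } f(1)=0.$$

Lastly, Theorem 1 has a consequence outside imitation learning.

**Corollary 1 (Packing programs).** *Let $B\in\mathbb R_{\ge0}^{m\times n}$ and $0<V\le\max\{\mathbf 1^{\mathsf T}z: Bz\le\mathbf 1,\ z\ge0\}$. For $\varepsilon\in(0,1)$, a feasible point of value at least $(1-\varepsilon)V$ can be found with $\mathcal O(\varepsilon^{-1}\ln^4(2mn/\varepsilon))$ products with $B$ and $B^{\mathsf T}$.*

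## 6 Algorithm: Mirror Descent on Bellman Flows

A product with the matrix of system (2) needs one forward step, and a product with its transpose needs one backup. All other terms are known and nonnegative. Thus $\zeta$-accurate operations on $P$ give $\zeta$-accurate products with $M$.

> **Algorithm 1. Pointwise mirror descent imitation.**
>
> 1. **Input:** $q$, $K$, $\mu$, $\gamma$ and $T$.
> 2. Back up the indicator of $\mathcal S\setminus\mathcal S_+$. Keep the pairs $(s,a)$ with $s\in\mathcal S_+$ at which the result is zero.
> 3. Form system (2), rescale its columns, and initialize as in Section 4.
> 4. **For** $t=1,\dots,T$: apply Eqs. (4)–(7).
> 5. Average the iterates and undo the rescaling, obtaining flows $\bar z$.
> 6. **Output:** $\hat\pi(a\mid s)=\bar z(s,a)/\sum_{a'}\bar z(s,a')$.

Step 2 is exact, because a relative error below one preserves zeros and nonzeros. Each round uses two forward steps, two backups and $\mathcal O(|\mathcal S||\mathcal A|)$ further arithmetic operations. No inner RL problem is solved.

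## 7 Conclusions and Discussion

We determined, up to logarithms, how many local rounds are needed to match an expert's state density in any $f$-divergence. One sequence of rewards serves all divergences, and for smooth ones it improves the usual MD rate quadratically.

The result has several limitations. It counts optimization rounds, not samples, and it needs a multiplicative estimate of the expert's density at every state. It does not cover hidden states, or the exact minimization of a divergence to a target far from all achievable densities. The lower bound does not apply to methods that use global operations such as exact linear solves. The constants and the fourth power of $L$ have not been optimized, and we make no empirical claim.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

By Eq. (1), $\mathcal S_+$ is the support of $\rho_E$. Hence $\mu$ is supported on $\mathcal S_+$, and the expert uses only admissible pairs there. A solution of (2) is

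$$z(s,a)=\rho_E(s)\pi_E(a\mid s),\qquad w=1,\qquad y=\frac{K-\rho_E/q}{K-1},\qquad y'=1-y,$$

with $y=0$ when $K=1$.

Now let $x$ have residual at most $\delta$. The policy $\pi$ never leaves $\mathcal S_+$, so we restrict all vectors to this set. Put $v(s)=\sum_az(s,a)$. The first equation of (2) and $0\le y\le1+\delta$ give

$$(1-2K\delta)q\le v\le(1+\delta)Kq. \tag{8}$$

In particular, $v\ge q/2$ and $\Vert v\Vert\le2K$.

Let $g=(1-\gamma)\mu+\gamma vP^\pi-v$. Subtract the first equation of (2) from the last, and use $|w-1|\le\delta$ and $(1-\gamma)\mu\le\rho_E\le Kq$. This gives $|g|\le3K\delta q\le6K\delta v$. Since $\rho_\pi-v=g+\gamma(\rho_\pi-v)P^\pi$,

$$|\rho_\pi-v|\le6K\delta\sum_{k\ge0}v(\gamma P^\pi)^k .$$

We have $\gamma vP^\pi\le v+g\le(1+6K\delta)v$, and $6KH\delta\le1$. So each term with $k<H$ is at most $3v$. At any state $s$, the remaining terms sum to at most

$$\frac{\gamma^H\Vert v\Vert}{1-\gamma}\le\frac{q_{\min}}{2(1-\gamma)}\le Hv(s).$$

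Thus $|\rho_\pi-v|\le24KH\delta\,v$. Combining this with Eq. (8) proves the lemma. ∎

### A.2 Proof of Theorem 1

We use $L>3$ and $\zeta\le1/T\le\eta<10^{-6}$ throughout. Rescaling columns preserves both feasibility and Definition 1. After rescaling, every column sum lies in $[4m,12m]$. Hence every column has an entry of size at least $4$, every row sum is at most $12mn$, and

$$Mx_0\le12mn\,e^{-L}=\frac1{2T}.$$

Write

$$u_t=W_t\ell_t,\qquad \Delta_t=x_t-x_{t-1},\qquad h_t=\frac{R_t}{r_t}-1 .$$

Then $h_0=0$, and Eqs. (4) and (7) give

$$\frac{r_{t-1}}{r_t}=\frac{1+\eta d_{t-1}}{1+h_{t-1}},\qquad h_t=\eta(d_{t-1}-d_t)+\lambda\xi_t\frac{r_{t-1}}{r_t}. \tag{9}$$

Define the energy

$$\mathcal E_t=\langle x_t-x^\ast,u_t\rangle+\frac1\lambda\Vert R_t\Vert+\frac\kappa\beta\Vert C_t\Vert .$$

We first show that the iterates remain stable and that the energy grows slowly.

**Lemma 2 (Stability).** *For $0\le t\le T$:*

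*(a) $\ell_t\le\ell_{t-1}+2\kappa$, if $t\ge1$;*

*(b) $r_t>0$ and $-\frac1{10}\le h_t\le20L\eta$;*

*(c) $\mathcal E_t\le(1+1/T)^t(2m/\lambda+tm\kappa/\beta)$, and $\Vert R_t\Vert,\Vert C_t\Vert\le e^L$;*

*(d) $Mx_t\le3$.*

*Proof.* We begin with consequences of (b) and the weaker bound $Mx_t\le4$. Every column has an entry of size at least $4$, so $x_t\le1$. Therefore

$$-L\le\ell_t\le0,\qquad -1\le d_t\le4,\qquad 0<r_t\le\tfrac{10}9R_t. \tag{10}$$

Moreover, $-\langle x^\ast,u_t\rangle\ge0$ and

$$\langle x_t,u_t\rangle\ge-L(1+\zeta)\langle Mx_t,r_t\rangle\ge-6L\Vert R_t\Vert .$$

It follows that

$$\mathcal E_t\ge\frac1{2\lambda}\Vert R_t\Vert+\frac\kappa\beta\Vert C_t\Vert. \tag{11}$$

At $t=0$ we have $\mathcal E_0\le2Lm+m/\lambda+m\kappa/\beta\le2m/\lambda$, and the other claims are immediate. Now assume that all claims hold before time $t$.

*Claim (a).* By Eq. (10) at time $t-1$, the vectors $r_t,c_t,W_t,G_t$ are positive. Eq. (9) gives

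$$\frac{W_t}{W_{t-1}}\le\frac{1+\zeta}{1-\zeta}\cdot\frac{1+20L\eta}{1-\eta}\le e^{22L\eta}\le e^{\kappa/L}.$$

Since $-L\le\ell_{t-1}\le0$, the second argument of the maximum in Eq. (5) is at most

$$(1-\kappa/L)\ell_{t-1}+\kappa\le\ell_{t-1}+2\kappa .$$

The first argument is at most $\ell_{t-1}$. This proves (a), and with it

$$M\max\{x_t,x_{t-1}\}\le3e^{2\kappa}\le4,\qquad M|\Delta_t|\le4,\qquad \Delta_t\le2\kappa x_t. \tag{12}$$

*Claim (b).* By Eq. (12), $|d_t-d_{t-1}|\le5$ and

$$-5L\le\xi_t\le8L\kappa+4L\zeta\le9L\kappa .$$

Eq. (9) gives $0<r_{t-1}/r_t\le2$, and therefore

$$-\tfrac1{10}\le-5\eta-10L\lambda\le h_t\le5\eta+18L\eta\le20L\eta .$$

Eqs. (10) and (11) are now available at time $t$.

*Claim (c).* Eq. (5) can be written as $u_t=u_{t-1}+\kappa(W_t-G_t)+b_t$. Here $0\le b_t\le LW_{t-1}+\kappa G_t$, and $b_{t,i}>0$ only if $x_{t,i}=e^{-L}$.

Before its floor is applied, the update of $C$ equals $c_t(1+\beta(d_t-d_{t-1}))>0$. So the floor adds at most $m$ to $\Vert C_t\Vert$. Using $\eta/\lambda=\kappa$, we obtain

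$$
\begin{aligned}
\mathcal E_t-\mathcal E_{t-1}\le{}&\kappa\bigl(\langle x_t-x^\ast,W_t\rangle-\langle r_t,d_t\rangle\bigr)-\kappa\bigl(\langle x_t-x^\ast,G_t\rangle-\langle c_t,d_t\rangle\bigr)\\
&+\bigl(\langle\Delta_t,W_{t-1}\ell_{t-1}\rangle+\langle r_{t-1},\xi_t\rangle\bigr)+\langle x_t,b_t\rangle+\frac{m\kappa}\beta .
\end{aligned}
$$

With exact products, all three parenthesized expressions vanish, the first two because $Mx^\ast=\mathbf 1$. With inexact products, Eq. (12) bounds their absolute values by $9\zeta\Vert r_t\Vert$, $9\zeta\Vert c_t\Vert$ and $8L\zeta\Vert r_{t-1}\Vert$, respectively. The bound on row sums gives

$$\langle x_t,b_t\rangle\le24mn\,e^{-L}\bigl(L\Vert r_{t-1}\Vert+\kappa\Vert c_t\Vert\bigr)=\frac{L\Vert r_{t-1}\Vert+\kappa\Vert c_t\Vert}{T}.$$

Both $r_t$ and $r_{t-1}$ are at most $2R_{t-1}$, and $c_t\le2C_{t-1}$. Hence, by Eq. (11),

$$\mathcal E_t-\mathcal E_{t-1}\le\frac{36L\Vert R_{t-1}\Vert+20\kappa\Vert C_{t-1}\Vert}{T}+\frac{m\kappa}\beta\le\frac{\mathcal E_{t-1}}T+\frac{m\kappa}\beta .$$

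This proves the energy bound. Since $1/\lambda\le\kappa T$, it implies $\mathcal E_t\le60\kappa mT$. Eq. (11) then gives $\Vert R_t\Vert,\Vert C_t\Vert\le3mT\le e^L$.

*Claim (d).* Suppose that $(Mx_t)_j>3$. By (a), for every integer $0\le k\le\min\{t,50L\}$,

$$(Mx_{t-k})_j>3e^{-2\kappa k}\ge3e^{-0.4}>2.01 .$$

Since $Mx_0<1$, this forces $t>50L$. So $d_{s,j}\ge1$ in more than $50L$ consecutive rounds $s$ ending at $t$.

In each such round, $c_{s,j}\ge C_{s-1,j}/(1+\beta)$, and hence $C_{s,j}\ge\frac{22}{21}C_{s-1,j}$. As $C_{s,j}\ge1$ at all times,

$$\ln C_{t,j}\ge50L\ln\tfrac{22}{21}>L,$$

contradicting (c). ∎

Lemma 2 bounds the weights of every row. We now convert this into a bound on each row's residual.

*Proof of Theorem 1.* Fix a row $j$, and omit its index from all quantities indexed by rows. Let $\mathrm{kl}(a\Vert b)=a\ln(a/b)-a+b$, and define

$$\Gamma_t=\sum_iM_{ji}\,\mathrm{kl}(x_{t,i}\Vert x_{t-1,i}),\qquad \Gamma=\sum_{t=1}^T\Gamma_t,\qquad E=\sum_{t=1}^Td_t .$$

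*Step 1: prediction errors.* Taylor's theorem gives $\mathrm{kl}(a\Vert b)\ge(a-b)^2/(2\max\{a,b\})$. By Cauchy–Schwarz and Eq. (12), $(M|\Delta_t|)^2\le8\Gamma_t$. We also have

$$|\xi_t|\le(1+\zeta)L\,M|\Delta_t|,\qquad |d_t-d_{t-1}|\le M|\Delta_t|+6\zeta .$$

Together with Eq. (9) and $r_{t-1}/r_t\le2$, these give

$$\xi_t^2\le9L^2\Gamma_t,\qquad (d_t-d_{t-1})^2\le16\Gamma_t+72\zeta^2,\qquad h_t^2\le73\lambda^2L^2\Gamma_t+\zeta^2. \tag{13}$$

*Step 2: credit for movement.* For $\psi(x)=x(1-\ln x)$, direct expansion gives

$$-\ell_{t-1}\Delta_t=\psi(x_t)-\psi(x_{t-1})+\mathrm{kl}(x_t\Vert x_{t-1}).$$

We have $\psi(x_T)\ge0$ and $M\psi(x_0)=(1+L)Mx_0\le L$. Each $\xi_t$ is computed with error at most $4L\zeta$. Summing over $t$ yields

$$\sum_{t=1}^T\xi_t\ge\Gamma-5L. \tag{14}$$

*Step 3: the reward weight.* For $|a|\le1/2$, we have $a-a^2\le\ln(1+a)\le a-a^2/3$. Since $R_t/R_{t-1}=(1+h_t)/(1+\eta d_{t-1})$,

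$$\ln\frac{R_t}{R_{t-1}}\ge h_t-\eta d_{t-1}-h_t^2+\tfrac13\eta^2d_{t-1}^2 .$$

By Eq. (9), the bound $1+h_{t-1}\ge\frac9{10}$, and the inequality $|ab|\le\frac13a^2+\frac34b^2$,

$$
\begin{aligned}
h_t-\eta d_{t-1}&=-\eta d_t+\lambda\xi_t+\lambda\xi_t\frac{\eta d_{t-1}-h_{t-1}}{1+h_{t-1}}\\
&\ge-\eta d_t+\lambda\xi_t-\tfrac13\eta^2d_{t-1}^2-\tfrac13h_{t-1}^2-2\lambda^2\xi_t^2 .
\end{aligned}
$$

Sum over $t$, using $R_0=1$, $\ln R_T\le L$, and Eqs. (13) and (14):

$$L\ge-\eta E+\lambda(\Gamma-5L)-116\lambda^2L^2\Gamma-\frac2T .$$

Since $116\lambda L^2\le\frac12$, we conclude that

$$\frac\lambda2\Gamma-\eta E\le2L. \tag{15}$$

In particular, $E\ge-2L/\eta$.

*Step 4: the cost weight.* The floor can only increase $C_t$, and $|\beta(d_t-d_{t-1})|\le\frac14$. Hence

$$\ln\frac{C_t}{C_{t-1}}\ge\ln\frac{1+\beta(d_t-d_{t-1})}{1-\beta d_{t-1}}\ge\beta d_t-\beta^2(d_t-d_{t-1})^2 .$$

Summing, and using Eq. (13) and $\ln C_T\le L$, gives $E\le21L+\Gamma$. Eq. (15) gives $\Gamma\le2\kappa E+4L/\lambda$. Therefore

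$$(1-2\kappa)E\le\frac{5L}\lambda,\qquad\text{so}\qquad E\le\frac{6L}\lambda\le\frac{2L}\eta .$$

Finally, $d_t$ differs from the true residual $Mx_t-1$ by at most $3\zeta$. Thus

$$T\,|M\bar x-1|\le|E|+3\le\frac{3L}\eta .$$

The row was arbitrary, which completes the proof. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

The condition $\varepsilon_T<1$ implies $T\ge1/\eta$. By Lemma 1, system (2) is feasible, so Theorem 1 gives residual at most $\delta=187500L^4/T$. Since $26KH\delta\le\varepsilon_T$, Lemma 1 proves (a).

For (b), let $s\sim\rho_E$ and $X=\rho_{\hat\pi}(s)/\rho_E(s)$. By (a), $X\in[1-\varepsilon_T,1+\varepsilon_T]$, and $\mathbb EX=1$. On this interval, $f$ lies below its chord. The chord's value at $1$ is $\frac12\omega_f(\varepsilon_T)$, so taking expectations proves (b). ∎

For Corollary 1, the system $Bz+y=\mathbf 1$, $\mathbf 1^{\mathsf T}z/V=1$ has nonnegative coefficients, no zero column, and a nonnegative solution. Apply Theorem 1 with residual $\varepsilon/2$, and return $\bar z/(1+\varepsilon/2)$. ∎

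### A.4 Proof of Theorem 3

Let $N=4T+2$, $h=1/(1-\gamma)$ and $b=1/(N-1+h)$. Since $T\ge h\ge2$, we have $b\ge1/(6T)$. The states $1,\dots,N$ form a path. The two actions move one step left or right, and a move past an endpoint leaves the state unchanged.

In the first instance, $\mu(1)=hb$, all other initial probabilities equal $b$, and the expert always moves right. The flow equations give

$$\rho_E(s)=b\quad(s<N),\qquad \rho_E(N)=hb .$$

The second instance is the mirror image. The data of the two instances differ only at states $1$ and $N$.

Fix the method's randomness. Its policy on the states $T+2,\dots,3T+1$ is then the same in both instances. These states span $2T-1$ edges. For such an edge $(s,s+1)$, put

$$\alpha_s=\pi(\text{right}\mid s),\qquad \alpha'_s=\pi(\text{left}\mid s+1).$$

Either $\alpha_s\le\alpha'_s$ on at least $T$ edges, or the reverse inequality holds on at least $T$ edges. By symmetry, assume the former, and consider these edges in the first instance.

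Let $J_s=\rho_\pi(s)\alpha_s-\rho_\pi(s+1)\alpha'_s$ be the net flow across an edge. Summing the flow equations over $U=\{s+1,\dots,N\}$ gives

$$\rho_\pi(U)=\mu(U)+\gamma hJ_s,\qquad \rho_E(U)=\mu(U)+\gamma hb .$$

Let $\tau$ be the total variation distance between $\rho_\pi$ and $\rho_E$. There are two cases.

- If $J_s\le b/2$ on one of the $T$ edges, then $\tau\ge\gamma hb/2\ge hb/4$.
- Otherwise, on each of these edges, $b/2<J_s\le\alpha_s(\rho_\pi(s)-\rho_\pi(s+1))$. Hence $|\rho_\pi(s)-b|+|\rho_\pi(s+1)-b|>b/2$. Each state belongs to at most two edges, so $\tau\ge Tb/8\ge hb/8$.

In both cases, $\tau\ge h/(48T)$. Every value of the randomness gives this bound in at least one instance. So in one fixed instance it holds with probability at least $1/2$.

It remains to pass from $\tau$ to $D_f$. Let $p$ be the expert's mass on the set $\{\rho_\pi>\rho_E\}$, so that $0<p<1$. Apply Jensen's inequality on this set and on its complement, and then use convexity with $f(1)=0$:

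$$D_f(\rho_\pi\Vert\rho_E)\ge p\,f\!\left(1+\frac\tau p\right)+(1-p)\,f\!\left(1-\frac\tau{1-p}\right)\ge\omega_f(\tau).$$

The function $\omega_f$ is even and convex, and therefore nondecreasing on $[0,1)$. The theorem follows. ∎
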